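# Optimal stopping and Dynkin games under ambiguity for diffusions with downward jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perpetual optimal stopping when the drift, the volatility and the jump measure of a one-dimensional process are all uncertain. The coefficients are bounded and Lipschitz, and the volatility is bounded away from zero. Jumps are downward, may have infinite variation, and satisfy a common tail bound. For every bounded Borel reward, the value function is the unique bounded Lipschitz solution of a first-order equation that runs from left to right and has no free boundary. Its slope at each point is that of the smallest majorant of the reward in a one-parameter family of generalized harmonic functions. A corresponding equation solves Dynkin games whose bounded Borel payoffs are separated by a Lipschitz function. For the stopping problem we also obtain a worst-case prior and a one-pass algorithm with an error bound. In a second part we allow finitely many additional crashes at the worst possible times, for bounded Lipschitz rewards that need not be monotone.

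## 1 Introduction

A decision maker who has to time an irreversible action rarely knows the law of the process she observes. In the multiple prior approach she judges each stopping rule under the least favourable law from a given set, see [Ri] and [CR]. The general theory covers mutually singular priors with continuous paths [NZ] and dominated priors with jumps [QS]. It describes the value by a nonlinear Snell envelope or a reflected backward equation. For the nonlinear Lévy processes of [NN], certain games of this kind are related to control problems in [LMT].

For one-dimensional diffusions with an uncertain drift, Christensen [Ch] gave a geometric solution. Building on Beibel and Lerche [BL], he showed that the value is the lower envelope of the majorants of the reward in a two-parameter family. The reward only has to be measurable. Kosmala and Moriarty [KM] extended this picture to other nonlinear expectations of Brownian motion, and [AC] treats multidimensional problems that reduce to one dimension. These arguments need continuous paths. Crashes are treated separately in [Ch], for a known diffusion, one crash and a monotone reward.

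For processes with downward jumps and a known law, one-sided stopping problems are solved in [AMR]. The closest result to ours is due to Egami and Koike [EK]. For a single spectrally negative Lévy process, they use the Riesz decomposition to construct the solution step by step, allowing several continuation intervals. Under ambiguity this linear tool is unavailable. For Dynkin games, general geometric solutions are known for diffusions [EV, Pe], while spectrally negative games have been solved for particular payoffs, see for example [BK].

The aim of this article is to solve these problems by one method, with downward jumps, with ambiguity about all three characteristics, and without assumptions on the shape of the stopping set. We show that the second-order free boundary problem can be replaced by a first-order equation. The derivative of the value at a point depends only on the payoffs and on the values to the left of that point. To our knowledge, this equation is new even for a single Lévy process.

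The article is organized as follows. In Section 2 we construct harmonic continuations from a nonlinear Volterra equation and prove the main result, Theorem 2.5. It assumes bounded Lipschitz coefficients, a nondegenerate volatility, a common tail bound for the jumps, and bounded Borel payoffs with a Lipschitz function between them. For optimal stopping the last condition is automatic, and Theorem 2.6 gives the counterpart of the majorant formula of [Ch]. We then discuss the worst-case prior, an algorithm and examples. We also treat stopping problems with rewards of controlled growth and, by approximation only, Lévy models without a Gaussian part. Upward jumps are not covered. In Section 3 we add finitely many crashes and solve the problem for bounded Lipschitz rewards.

## 2 Optimal stopping under drift, volatility and jump ambiguity

### 2.1 The graphical solution as an initial value problem

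For a Brownian motion absorbed at the ends of $[0,1]$ and a continuous reward $g$, the value function $v$ is the smallest concave majorant of $g$ [DY]. It is the lower envelope of the affine majorants of $g$. It also satisfies
$$v(0)=g(0),\qquad v'(a+)=\sup_{b>a}\frac{g(b)-v(a)}{b-a}. \tag{1}$$

The first description is the one generalized in [Ch], and it fails with jumps. For a Lévy process with heavy downward jumps, the positive $r$-harmonic functions on $\mathbb R$ are the multiples of one increasing exponential. None of them majorizes a put payoff. We show that the second description survives if straight lines are replaced by functions that depend on all values of $v$ to the left of $a$.

### 2.2 The model and harmonic continuations

Fix $r>0$ and a nonempty parameter set $\Theta$. Each $\theta\in\Theta$ specifies a drift $\mu_\theta(x)$, a volatility $\sigma_\theta(x)$ and a measure $\Pi_\theta(x,dy)$ on $(0,\infty)$ for the sizes of the downward jumps. We assume, uniformly in $\theta$, $x$ and $x'$:

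- **(A1)** $\mu_\theta$ and $\sigma_\theta$ are bounded, and $\sigma_\theta\ge\sigma_0>0$.
- **(A2)** $\Pi_\theta(x,(y,\infty))\le\Pi^*((y,\infty))$ for all $y>0$, where $\int(y\wedge y^2)\,\Pi^*(dy)<\infty$.
- **(A3)** $|\mu_\theta(x)-\mu_\theta(x')|+|\sigma_\theta(x)-\sigma_\theta(x')|+\int(y\wedge y^2)\,|\Pi_\theta(x,\cdot)-\Pi_\theta(x',\cdot)|(dy)\le C|x-x'|$.

The jump measures may be mutually singular. Put
$$J_\theta\varphi(x)=\int\big(\varphi(x-y)-\varphi(x)+y\varphi'(x)\big)\,\Pi_\theta(x,dy),$$
$$A_\theta\varphi=\tfrac12\sigma_\theta^2\varphi''+\mu_\theta\varphi'+J_\theta\varphi,\qquad A\varphi=\inf_\theta A_\theta\varphi .$$
Unless stated otherwise, these operators act on continuous functions with at most linear growth at $-\infty$. We call $\varphi$ *harmonic* on an open set if it is $C^2$ there and $A\varphi=r\varphi$. *Subharmonic* means $A\varphi\ge r\varphi$, and *superharmonic* means $A\varphi\le r\varphi$.

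The function $N(u)=\int(y-u)^+\,\Pi^*(dy)$ is continuous and nonincreasing on $(0,\infty)$, and integrable at $0$. By (A2) it dominates the same integral for each $\Pi_\theta(x,\cdot)$. Also by (A2), very small and very large jumps contribute uniformly little to $J_\theta\varphi$. Hence the functions $A_\theta\varphi$ are locally bounded and equicontinuous, uniformly in $\theta$, wherever $\varphi$ is $C^2$.

We often use the following maximum principle.

**(M)** If $u-w$ attains its maximum over $(-\infty,b]$ at $x<b$, and both functions are $C^2$ near $x$, then $Au(x)\le Aw(x)$.

Indeed, $A_\theta(u-w)(x)\le0$ for every $\theta$.

**Lemma 2.1.**

(i) For a large constant $C_0$, the function $\psi(x)=C_0+\sqrt{1+x^2}$ satisfies $A_\theta\psi\le r\psi$ for all $\theta$.

(ii) There are $\delta\in(0,1]$ and a bounded continuous function $\rho$, of class $C^2$ on $\{0<|x|<\delta\}$, such that $\frac12(|x|\wedge\delta)\le\rho(x)\le|x|$ and
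$$A_\theta[\rho(\cdot-z)](x)\le-1\qquad\text{for all }\theta\text{ and }0<|x-z|<\delta .$$

*Proof.* (i) The functions $A_\theta\psi$ are uniformly bounded and do not depend on $C_0$.

(ii) Let $R(0)=0$, $R'(0)=1$ and $R''=-C(1+N)$ on $(0,\delta)$, with $\delta$ so small that $R'\ge\frac12$. Keep $R$ constant on $[\delta,\infty)$ and put $\rho(x)=R(|x|)$.

Take $z=0$ for ease of notation. For $x<0$ we have $J_\theta\rho(x)\le0$, since $\rho$ is concave on $(-\infty,0]$. For $x>0$, extend $R$ to a concave function by $R(u)=u$ for $u<0$. Then $\rho(u)\le R(u)+2u^-$, so $J_\theta\rho(x)\le2N(x)$. Thus
$$A_\theta\rho(x)\le-\tfrac12\sigma_0^2C(1+N(|x|))+\sup|\mu_\theta|+2N(|x|),$$
which is at most $-1$ for large $C$. ∎

The next lemma provides the replacement for straight lines. Its main case is $\beta(x,y)=-ry$.

**Lemma 2.2.** Let $\beta(x,y)$ be continuous, and strictly decreasing and uniformly Lipschitz in $y$. Assume that $\beta(x,y)+qy$ is bounded for some $q>0$.

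(i) Let $u,w$ be $C^2$ on a bounded interval $(a,b)$, with $Au+\beta(\cdot,u)\ge0\ge Aw+\beta(\cdot,w)$ there. If $u\le w$ on $(-\infty,a]\cup\{b\}$, then $u\le w$ on $(a,b)$.

(ii) Let $w$ be continuous on $(-\infty,a]$ with $|w(x)-w(a)|\le L|x-a|$. For each $s\in\mathbb R$ there is exactly one continuous extension $h_s$ of $w$ to $\mathbb R$ that is $C^2$ on $(a,\infty)$ and satisfies
$$Ah_s+\beta(\cdot,h_s)=0\ \text{ on }(a,\infty),\qquad h_s'(a+)=s .$$
For every $b>a$, the map $s\mapsto h_s(b)$ is an increasing homeomorphism of $\mathbb R$.

*Proof.* (i) A positive maximum of $u-w$ contradicts (M) and the strict monotonicity of $\beta$.

(ii) Take $a=0$. Let $l=w$ on $(-\infty,0]$ and $l(x)=w(0)+sx$ for $x>0$. We look for $h=l+k$, where $k=0$ on $(-\infty,0]$ and $k(x)=\int_0^x(x-z)f(z)\,dz$ for $x>0$. By (A1), the equation is equivalent to
$$f=\Psi f:=\sup_\theta\frac{-2}{\sigma_\theta^2}\big(\mu_\theta h'+J_\theta h+\beta(\cdot,h)\big). \tag{2}$$
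For $x>0$ we have $|J_\theta l(x)|\le(L+|s|)N(x)$, and Taylor's formula gives
$$J_\theta k(x)=\int_0^xf(z)\int\big(y-(x-z)\big)^+\,\Pi_\theta(x,dy)\,dz .$$
So on any interval $(0,T]$, with $p=C_T(1+N)$,
$$|\Psi0|\le Cp,\qquad|\Psi f-\Psi\tilde f|\le p*|f-\tilde f| .$$

Consider the Banach space of continuous functions on $(0,T]$ with finite norm
$$\|f\|=\int_0^Te^{-\gamma x}|f(x)|\,dx+\sup_x\,xe^{-\gamma x}|f(x)| .$$
Put $p_\gamma(x)=e^{-\gamma x}p(x)$. Since $p_\gamma$ is decreasing, $\sup_xxp_\gamma(x)\le\|p_\gamma\|_{L^1}$. The identity $x(p*f)=(xp)*f+p*(xf)$ therefore gives
$$\|p*f\|\le2\|p_\gamma\|_{L^1}\|f\| .$$
The function $\Psi f$ is continuous by the equicontinuity noted above. Hence $\Psi$ is a contraction for large $\gamma$. As $T$ is arbitrary, we obtain a solution $h_s$, and it depends continuously on the data.

Let $s_1<s_2$. If $h_{s_2}(b)\le h_{s_1}(b)$, then $h_{s_2}\le h_{s_1}$ on $(0,b)$ by (i), which contradicts the order of the slopes. So $h_s(b)$ is strictly increasing in $s$.

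The function $h_s/|s|$ solves the problem with data $w/|s|$, slope $\pm1$ and nonlinearity $\beta(x,|s|y)/|s|$. As $s\to\pm\infty$, it converges to the solution with data $0$, slope $\pm1$ and nonlinearity $-qy$. By strict monotonicity, this limit has sign $\pm$ at $b$. So $s\mapsto h_s(b)$ is onto.

Finally, by (i), any solution agrees on $[0,b]$ with the $h_s$ that has the same value at $b$. This proves uniqueness. ∎

For $\beta=-ry$ we write $h_{a,s}[w]$ and call it the *continuation of $w$ from $a$ with slope $s$*. It is computed by Picard iteration in (2). The functions $h_{0,1}[0]$ and $-h_{0,-1}[0]$ are nonlinear versions of the scale function of a spectrally negative Lévy process.

### 2.3 Priors and existence of the value

Let $X$ be the canonical càdlàg process. Stopping times refer to the universal completion of its right-continuous filtration. Let $\mathcal P_x$ be the set of laws with $X_0=x$ under which
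$$\varphi(X_t)-\int_0^tA\varphi(X_u)\,du$$
is a submartingale for every $\varphi\in C_b^2$. This includes every model in which $\theta$ is chosen predictably.

For fixed $\theta$ the martingale problem for $A_\theta$ is well posed [St]. We may therefore concatenate its solutions, choosing one of finitely many parameters at each point of a time grid. We call such priors *simple*.

Applying the definition to $\pm\varphi$ shows that $\varphi(X)$ has a compensator with bounded density. So $X$ is quasi-left-continuous under every prior, by the argument of [EtK, Theorem 4.3.12]. We use three consequences, valid under every prior:

- If $\varphi$ is bounded, continuous and subharmonic on an open set $U$, then $e^{-rt}\varphi(X_t)$ is a submartingale until $X$ leaves $U$.
- From any stopping time on, $\rho(X_t-z)+t$ is a supermartingale until $X$ leaves $\{x:0<|x-z|<\delta\}$.
- $e^{-rt}\psi(X_t)$ is a supermartingale.

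For the first two, smooth the function away from a compact subset of the open set, and then exhaust that set using quasi-left-continuity. For the third, apply the definition to bounded concave transforms of $\psi$ and pass to the limit.

Now let $g,G$ be Borel functions such that
$$0\le g\le\ell\le G\le M\quad\text{for a Lipschitz function }\ell\text{ and a constant }M>0. \tag{3}$$
The decision maker chooses a stopping time $\tau$. Her opponent chooses a prior and a stopping time $\eta$. With $e^{-r\infty}=0$, the payoff is
$$Y(\tau,\eta)=e^{-r\tau}g(X_\tau)1_{\{\tau\le\eta\}}+e^{-r\eta}G(X_\eta)1_{\{\eta<\tau\}} .$$
If $G=\ell=M>\sup g$, the opponent gains nothing by stopping. This is the optimal stopping problem with an arbitrary bounded Borel reward $g\ge0$.

**Lemma 2.3.** Under (3),
$$v(x):=\sup_\tau\inf_{P\in\mathcal P_x,\,\eta}E^PY(\tau,\eta)=\inf_{P\in\mathcal P_x,\,\eta}\sup_\tau E^PY(\tau,\eta).$$
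The function $v$ is Lipschitz, and $g\le v\le G$. For each $\varepsilon>0$, both players have strategies that are optimal up to $\varepsilon\psi(x)$ for all $x$. Their stopping times do not depend on $x$, and the prior is simple and measurable in $x$.

*Proof.* *Step 1: penalization.* Let $L$ be the Lipschitz constant of $\ell$, and let $K\ge\max(2L,2M/\delta,rM)$. Then
$$|\ell(x)-\ell(y)|\le K\rho(x-y),\qquad M\le K\rho(x-y)\ \text{ if }|x-y|\ge\delta. \tag{4}$$
The $K$-Lipschitz functions
$$g_K(x)=\sup_y\big(g(y)-K|x-y|\big),\qquad G_K(x)=\inf_y\big(G(y)+K|x-y|\big)$$
satisfy $g\le g_K\le\ell\le G_K\le G$. By Lemma 2.2 there is a continuous $w_n$ that vanishes outside $(-n,n)$ and solves
$$Aw_n-rw_n+n(g_K-w_n)^+-n(w_n-G_K)^+=0\quad\text{on }(-n,n). \tag{5}$$
Comparison with constants gives $0\le w_n\le M$.

Fix $\varepsilon>0$. We claim that for all large $n$,
$$g_K-3\varepsilon\psi\le w_n\le G_K+2\varepsilon. \tag{6}$$
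Take $n\ge1+M/\varepsilon$, and $\varphi\in C_b^2$ with $g_K-2\varepsilon\le\varphi\le g_K-\varepsilon$. A positive maximum of $\varphi-\varepsilon\psi-w_n$ would lie in $(-n,n)$. There (5) and (M) give
$$n\varepsilon\le rw_n-Aw_n\le rM-A(\varphi-\varepsilon\psi),$$
which is impossible for large $n$. The upper bound follows in the same way from a maximum of $w_n-\varphi$, where now $G_K+\varepsilon\le\varphi\le G_K+2\varepsilon$.

*Step 2: the decision maker.* Let $\tau_0$ be the entrance time of $\{w_n\le g_K\}$. Outside this set, $w_n$ is subharmonic. At $\tau_0$ choose a point $y$ with
$$g(y)-K|X_{\tau_0}-y|\ge g_K(X_{\tau_0})-\varepsilon .$$
By continuity of $g_K$, this can be done measurably with countably many values. Let $\tau$ be the first time from $\tau_0$ on at which $X=y$ or $|X-y|\ge\delta$.

Fix any prior and any $\eta$, and put $T=\tau\wedge\eta$. On $\{\eta\ge\tau_0,\ \tau_0<\infty\}$, the undiscounted payoff is at least $g(y)-K\rho(X_T-y)$, by (3) and (4). Discounting from $\tau_0$ to $T$ costs at most $rM(T-\tau_0)\le K(T-\tau_0)$. By the supermartingale property of $\rho(X_t-y)+t$, the conditional expected payoff, discounted to $\tau_0$, is at least
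$$g(y)-K\rho(X_{\tau_0}-y)\ge w_n(X_{\tau_0})-\varepsilon .$$
On $\{\eta<\tau_0\}$ we have $G(X_\eta)\ge w_n(X_\eta)-2\varepsilon$. Optional sampling at $\tau_0\wedge\eta$ now gives $E^PY(\tau,\eta)\ge w_n(x)-2\varepsilon$.

*Step 3: the opponent.* Let $\eta_0$ be the exit time from $\{|x|<n-1,\ w_n<G_K\}$, where $w_n$ is superharmonic. The functions $A_\theta w_n$ are uniformly bounded and equicontinuous on $[1-n,n-1]$. Also, $X$ is continuous in probability, uniformly in time, starting point and prior. At the points of a fine time grid, choose a parameter that almost minimizes $A_\theta w_n$ at the current state. This gives a simple prior with
$$E^P\int_0^{\eta_0}e^{-rt}\big(A_{\theta_t}w_n-Aw_n\big)(X_t)\,dt\le\varepsilon. \tag{7}$$

At $\eta_0$ choose $y$ with $G(y)+K|X_{\eta_0}-y|\le G_K(X_{\eta_0})+\varepsilon$, and define $\eta$ as $\tau$ was defined in Step 2. Let $\tau$ be arbitrary. On $\{\tau\ge\eta_0,\ \eta_0<\infty\}$, the undiscounted payoff is at most $G(y)+K\rho(X_{\tau\wedge\eta}-y)$. Its conditional expectation is therefore at most
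$$G_K(X_{\eta_0})+\varepsilon\le(w_n+2\varepsilon\psi)(X_{\eta_0}).$$
Here we used $M\le\varepsilon\psi$ on $\{|x|\ge n-1\}$. On $\{\tau<\eta_0\}$ we use (6). Together with (7), this gives $E^PY(\tau,\eta)\le w_n(x)+4\varepsilon\psi(x)$.

So the lower and upper values agree, and
$$|w_n-v|\le\varepsilon_n\psi\quad\text{with }\varepsilon_n\to0. \tag{8}$$
In particular, $g_K\le v\le G_K$.

*Step 4: Lipschitz continuity.* Fix $z$ and put $u=v(z)-2K\rho(\cdot-z)$. Then $u\le G_K$, and $u\le0$ outside $(z-\delta,z+\delta)$. Let $n>|z|+1$. If $u-w_n$ had a positive maximum at some $x\ne z$, then $w_n(x)<G_K(x)$, and we would get the contradiction
$$2K\le Au(x)\le Aw_n(x)\le rM .$$
Hence $u-w_n\le(v(z)-w_n(z))^+$. In the limit, $v(x)\ge v(z)-2K|x-z|$ for all $x,z$. ∎

Let $g^*$ be the upper semicontinuous envelope of $g$, and $G_*$ the lower semicontinuous envelope of $G$.

**Lemma 2.4.**

(i) Let $h$ be superharmonic on $(a,b)$, except at isolated points where $h'(x-)>h'(x+)$. Assume $h\ge v$ on $(-\infty,a]$ and on $(a,b)\cap\{v=g^*\}$. Assume further that $b<\infty$ and $h(b)\ge v(b)$, or that $b=\infty$ and $h$ is bounded below. Then $h\ge v$ on $(a,b)$.

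(ii) Let $h$ be subharmonic on a bounded interval $(a,b)$. If $h\le v$ on $(-\infty,a]\cup\{b\}$ and on $(a,b)\cap\{v=G_*\}$, then $h\le v$ on $(a,b)$.

*Proof.* The value does not depend on $K$, so we may take $K$ larger than the Lipschitz constant of $v$. If $g(y_j)-K|x-y_j|\to v(x)$, then $g\le v$ forces $y_j\to x$. Thus $\{v=g_K\}\subset\{v=g^*\}$. Likewise $\{v=G_K\}\subset\{v=G_*\}$.

Suppose (i) fails. By (8), for a small $\varepsilon>0$ and all large $n$, the function $w_n-h-\varepsilon\psi$ has a positive maximum over $(-\infty,b)$ at some $x_n\in(a,b)$. These points stay bounded, and none is a kink of $h$. If $w_n(x_n)>g_K(x_n)$, then at $x_n$
$$rw_n\le Aw_n\le A(h+\varepsilon\psi)\le r(h+\varepsilon\psi),$$
a contradiction. So a limit point $x$ of $(x_n)$ satisfies $v(x)=g_K(x)$ and $v(x)>h(x)$, contrary to the assumptions.

For (ii), argue in the same way with $h-\varepsilon\psi-w_n$ and $G_K$. ∎

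### 2.4 The first-order equation

For a bounded, locally Lipschitz function $w$, define the *critical slope*
$$S(a;w)=\sup\big\{s:\ \text{for some }b>a,\ \ h_{a,s}[w](b)<g(b)\ \text{ and }\ h_{a,s}[w]\le G\text{ on }(a,b)\big\}.$$
It separates the continuations that fall below $g$ before exceeding $G$ from all others. It depends on $w$ only through its restriction to $(-\infty,a]$.

**Theorem 2.5.** Assume (A1)–(A3) and (3). Then the value $v$ is the unique bounded, locally Lipschitz function with
$$v'(a)=S(a;v)\qquad\text{for almost every }a\in\mathbb R. \tag{9}$$

*Proof.* Let $v$ be differentiable at $a$, and write $h=h_{a,s}[v]$.

Suppose that $h(b)<g(b)$ and $h\le G$ on $(a,b)$. By continuity, $h\le G_*$ on $(a,b)$. Lemma 2.4 (ii) gives $h\le v$ there, so $s\le v'(a)$. Thus $S(a;v)\le v'(a)$.

Next let $s<v'(a)$, and let $(a,b)$, $b\le\infty$, be the maximal interval on which $h<v$. If $h\ge g$ on this interval, then $h\ge g^*$ there, and Lemma 2.4 (i) gives the contradiction $h\ge v$. So $h$ falls below $g$ inside $(a,b)$, while $h<v\le G$ throughout. Hence $s\le S(a;v)$, which proves (9).

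For uniqueness, let $w_1,w_2$ be two solutions. Suppose that $\varphi=w_1-w_2-\varepsilon\psi$ is positive somewhere, for some $\varepsilon>0$. The running maximum $\bar\varphi(x)=\max_{y\le x}\varphi(y)$ is locally Lipschitz and tends to $-\infty$ as $x\to-\infty$. So there is a point $a$ at which both equations hold, $\bar\varphi(a)>0$ and $\bar\varphi'(a)>0$. At this point
$$\varphi(a)=\bar\varphi(a)=:m>0,\qquad w_1'(a)>w_2'(a)+\varepsilon\psi'(a).$$

Choose slopes with $s_1<w_1'(a)$ and $w_2'(a)<s_2<s_1-\varepsilon\psi'(a)$. Put
$$h_i=h_{a,s_i}[w_i],\qquad u=h_1-m-\varepsilon\psi .$$
Then $u$ is subharmonic on $(a,\infty)$, and $u\le h_2$ on $(-\infty,a]$ with equality at $a$. Moreover $u'(a+)>s_2$. If $u(b)\le h_2(b)$ for some $b>a$, Lemma 2.2 (i) would contradict this last inequality. Therefore
$$h_2<u<h_1\quad\text{on }(a,\infty).$$

Since $s_1<S(a;w_1)$, the function $h_1$ falls below $g$ before exceeding $G$. Then so does $h_2$. Thus $s_2\le S(a;w_2)=w_2'(a)$, a contradiction. Letting $\varepsilon\to0$ gives $w_1\le w_2$, and equality follows by symmetry. ∎

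For optimal stopping we obtain a smallest-majorant rule that holds at every point.

**Theorem 2.6.** Assume (A1)–(A3). Let $g\ge0$ be bounded and Borel, and put
$$v(x)=\sup_\tau\inf_{P\in\mathcal P_x}E^P\big[e^{-r\tau}g(X_\tau)\big].$$

(i) For every $a\in\mathbb R$,
$$v'(a+)=\min\big\{s:\ h_{a,s}[v]\ge g\text{ on }(a,\infty)\big\}. \tag{10}$$
No other bounded, locally Lipschitz function satisfies (10) almost everywhere.

(ii) Let $h^a$ be the smallest majorant in (10). Then $v\le h^a$. If $h^a(b)=g^*(b)$ for some $b>a$, then $v=h^a$ on $[a,b]$. On each interval $(a,b)\subset\{v>g^*\}$ we also have $v=h^a$.

*Proof.* Take $G=M>\sup g$. Then $\{v=G_*\}$ is empty.

(i) If $h_{a,s}[v]\ge g$ on $(a,\infty)$, then $h_{a,s}[v]\ge v$ by Lemma 2.4 (i). So the upper right derivative of $v$ at $a$ is at most $s$. Otherwise $h_{a,s}[v](b)<g(b)\le v(b)$ for some $b>a$. Then Lemma 2.4 (ii) shows that the lower right derivative is at least $s$. The slopes of the first kind form a closed set and $v$ is Lipschitz, so (10) follows. The uniqueness proof of Theorem 2.5 applies with $G=+\infty$.

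(ii) We have just seen that $v\le h^a$. If $h^a(b)=g^*(b)$, then $h^a(b)=v(b)$, and Lemma 2.4 (ii) gives equality on $[a,b]$. Now let $(a,b)\subset\{v>g^*\}$ and $b'\in(a,b)$. By both parts of Lemma 2.4, the continuation from $a$ through $(b',v(b'))$ equals $v$ on $[a,b']$. Its slope is therefore $v'(a+)$. ∎

**Remark 2.7.**

1. Without jumps, the continuations depend only on their initial value and slope, so (10) is a scalar ordinary differential equation. This explains the two-parameter family of [Ch]. With jumps, the search at each point is still over one real parameter.
2. Constructions from left to right appear in [EK] and, for band strategies in dividend problems, in [AM]. The picture of a taut string between two payoffs is taken from [Pe]. Penalization is the classical method of [BeL]. Our contribution is the closed equation (9) and the proof that it determines the value under ambiguity.

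### 2.5 Worst-case prior

**Theorem 2.8.** In the setting of Theorem 2.6, for each $x$ there is $P^*\in\mathcal P_x$ with
$$v(x)=\sup_\tau E^{P^*}\big[e^{-r\tau}g(X_\tau)\big].$$
If $g$ is upper semicontinuous, then $P^*$ and the entrance time $\tau^*$ of $\{v=g\}$ form a saddle point.

*Proof.* Here $w_n\le\sup g<M$. So the time $\eta_0$ in Step 3 above is the exit time from $(1-n,n-1)$. Choose priors $P^n\in\mathcal P_x$ for which (7) holds with $1/n$ on the right.

The set $\mathcal P_x$ is tight by [EtK, Theorems 3.9.1 and 3.9.4], since compensators have uniformly bounded densities and $\psi$ gives compact containment. It is closed because $A\varphi$ is bounded and continuous for $\varphi\in C_b^2$. Let $P^*$ be a limit point of $(P^n)$.

We have $P^n(\eta_0\le t)\to0$ for each $t$. Hence (7) and (8) show that $e^{-rt}v(X_t)$ is a $P^*$-supermartingale. As $v\ge g$, the first claim follows.

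If $g=g^*$, then $v$ is harmonic on $\{v>g\}$ by Theorem 2.6 (ii). So $E^P[e^{-r\tau^*}g(X_{\tau^*})]\ge v(x)$ for every prior. ∎

### 2.6 Solution in one pass

Equation (10) leads to an explicit scheme. Fix $R>2$ and $\Delta\in(0,1]$, and put $a_k=-R+k\Delta$. Start with $w=0$ on $(-\infty,a_0]$. Given $w$ on $(-\infty,a_k]$, let $h_k$ be its smallest continuation from $a_k$ that majorizes $g$ on $[a_{k+1},\infty)$. Set $w=h_k$ on $[a_k,a_{k+1}]$. Values once computed are never revised.

**Proposition 2.9.** Assume (A1)–(A3), and let $g$ be Borel with $0\le g\le M$. Then the scheme is well defined, and
$$0\le v-w\le2C\Delta+\frac{M\psi}{R-2},\qquad C=M\Big(\frac2\delta+r\Big).$$

*Proof.* Suppose $0\le w\le v$ on $(-\infty,a_k]$. For $b\ge a_{k+1}$, the continuation through $(b,g(b))$ lies between $0$ and $v$ on $[a_k,b]$, by Lemmas 2.2 and 2.4. So the slopes of these continuations are bounded above, and their supremum defines $h_k$. By induction, $h_k\ge0$ and $0\le w\le v$.

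The function $h_k$ is also a continuation from $a_{k+1}$, so $h_{k+1}\le h_k$. Consequently each $f\in\{w,h_0,h_1,\dots\}$ is harmonic on $(-R,\infty)$, except at isolated concave kinks. For $z\ge1-R$ we claim that
$$f(x)\ge(f(z)\wedge M)-C\rho(x-z).$$
Otherwise the right side minus $f$ has a positive maximum at some $x$ with $0<|x-z|<\delta$. This point is not a kink, and (M) gives the contradiction $C\le rf(x)\le rM$.

Let $b\ge2-R$ and $b\in[a_{k+1},a_{k+2}]$. Apply the claim first to $w$ and then to $h_k$:
$$w(b)\ge h_k(a_{k+1})-C\Delta\ge g(b)-2C\Delta .$$
Thus $w+2C\Delta+M\psi/(R-2)$ majorizes $g$ everywhere, and it is at least $M$ on $(-\infty,2-R]$. Lemma 2.4 (i) completes the proof. ∎

### 2.7 Unbounded rewards and general Lévy models

**Proposition 2.10.**

(i) In addition to (A1)–(A3), let $\int y^2\,\Pi^*(dy)<\infty$. Suppose that $0\le\gamma<\gamma'$ and $A_\theta e^{\gamma'x}\le re^{\gamma'x}$ for all $\theta$. Then Theorem 2.6 (i) remains true with "bounded" replaced throughout by "of order $1+|x|+e^{\gamma x}$".

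(ii) Let the coefficients be independent of $x$ and satisfy (A1) and (A2), but allow $\sigma_0=0$. Let $g\ge0$ be bounded and $L$-Lipschitz. For $\alpha>0$, let $v^\alpha$ be the solution of (10) for the variances $\sigma_\theta^2+\alpha^2$. Then the lower and upper values of the stopping problem agree, and $|v-v^\alpha|\le C_rL\alpha$, where $C_r$ depends only on $r$.

*Proof.* (i) Put $\psi_0=\psi+e^{\gamma x}$ and $\psi_1=C+x^2+e^{\gamma'x}$, with $C$ large. Both satisfy $A_\theta\psi_i\le r\psi_i$. For $\psi_0$ this uses the convexity of $e^{-\gamma x}A_\theta e^{\gamma x}$ in $\gamma$. Hence $v=O(\psi_0)$.

Let $v_M$ be the value for $g\wedge M$. For each $\varepsilon>0$ and large $M$ we have $g\le g\wedge M+\varepsilon\psi_1$, and so $v_M\le v\le v_M+\varepsilon\psi_1$. Lemma 2.4 (ii), applied first on $(z-\delta,z)$ and then on $(z,z+\delta)$, gives
$$v_M(x)\ge v_M(z)\big(1-(2/\delta+r)\rho(x-z)\big).$$
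Thus $v$ is locally Lipschitz.

The moment assumption permits quadratic growth in the comparison arguments. In the proof of (10), compare $v_M$ with $h_{a,s}[v]$ in the first case, and with $h_{a,s}[v]-\varepsilon\psi_1$ in the second. Then let $M\to\infty$ and $\varepsilon\to0$. For uniqueness, replace $\psi$ by $\psi_1$.

(ii) By translation invariance, $v^\alpha$ is $L$-Lipschitz. Let $u$ be its convolution with a smooth probability density of scale $\alpha$, supported in $[-\alpha,\alpha]$. Then $|u-v^\alpha|\le L\alpha$ and $|u''|\le CL/\alpha$.

Let $U$ be the set of points at distance more than $\alpha$ from $\{v^\alpha=g\}$. On $U$, convolution gives $A_\theta u+\frac12\alpha^2u''\ge ru$ for all $\theta$. So $u-CL\alpha/r$ is subharmonic on $U$. Outside $U$ we have $g\ge u-3L\alpha$. Stopping on leaving $U$ therefore guarantees $v^\alpha-C_rL\alpha$.

For the upper bound, realize the simple prior of Step 3 for the regularized model as the law of $X+\alpha B$. Here $B$ is an additional Brownian motion, and $X$ has the characteristics of the chosen $\theta$ on each time step. The law of $X$ lies in $\mathcal P_x$. Step 3 is valid in the joint filtration, so for every $\tau$,
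$$E\big[e^{-r\tau}g(X_\tau)\big]\le v^\alpha(x)+\varepsilon\psi(x)+L\alpha\,E\sup_te^{-rt}|B_t| .$$
Here $\varepsilon>0$ is arbitrary. Thus both values lie within $C_rL\alpha$ of $v^\alpha$, for every $\alpha$. ∎

### 2.8 Example: a known Lévy process

Let $\Theta$ consist of one Lévy triplet $(\mu,\sigma,\Pi)$ satisfying (A1) and (A2). Let $W$ be its $r$-scale function [Ky, Chapter 8]. The equation for the continuations is now linear. Subtracting $w(\cdot\wedge a)$ and taking Laplace transforms gives
$$h_{a,s}[w](b)=w(a)+\tfrac12\sigma^2s\,W(b-a)+\int_a^bW(b-x)F_aw(x)\,dx,$$
where
$$F_aw(x)=rw(a)+\int_{(x-a,\infty)}\big(w(a)-w(x-y)\big)\,\Pi(dy).$$
So the continuation of $v$ through $(b,f(b))$ has slope
$$s_f(a,b)=\frac{2}{\sigma^2W(b-a)}\Big(f(b)-v(a)-\int_a^bW(b-x)F_av(x)\,dx\Big).$$

For every bounded Borel reward $g\ge0$, the value is characterized by
$$v'(a+)=\sup_{b>a}s_g(a,b).$$
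This is the counterpart of (1). For a game satisfying (3), the equation is
$$v'(a)=\sup_{b>a}\min\Big\{s_g(a,b),\ \inf_{a<c<b}s_G(a,c)\Big\}\qquad\text{for almost every }a .$$

### 2.9 Example: straddle with uncertain jumps

Let the volatility be $1$ and let the drift between jumps lie in $[-\kappa,\kappa]$. Downward jumps have intensity at most $\lambda>0$ and size at most $m$. Then
$$A\varphi(x)=\tfrac12\varphi''(x)-\kappa|\varphi'(x)|+\lambda\Big(\min_{[x-m,x]}\varphi-\varphi(x)\Big).$$
We take the capped straddle $g(x)=|x|\wedge M$.

For $q>0$, let $\alpha_1<0<\alpha_2$ be the roots of $\frac12z^2-\kappa z-q=0$. Define
$$k_q(u)=\frac{\alpha_2e^{\alpha_1u}-\alpha_1e^{\alpha_2u}}{\alpha_2-\alpha_1},\qquad H(u)=\begin{cases}k_r(-u),&u\le0,\\[1mm]\dfrac{\lambda+rk_{r+\lambda}(u)}{r+\lambda},&u\ge0.\end{cases}$$
The function $H$ is $C^2$ and strictly convex, with minimum $H(0)=1$. It solves
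$$\tfrac12H''-\kappa|H'|-\lambda(H-1)1_{\{u>0\}}=rH .$$
In particular $H(u)>H(-u)$ for $u>0$.

Put
$$l_-(c)=\max_{x\le0}\frac{|x|}{H(x-c)},\qquad l_+(c)=\max_{x\ge0}\frac{x}{H(x-c)}.$$
The first function decreases continuously from $\infty$ to $0$, and the second increases from $0$ to $\infty$. Since $l_+(0)<l_-(0)$, they meet at a unique $c_0>0$. Let $\gamma_0$ be the common value, and let $a_0<c_0<b_0$ be the two maximizers.

Assume $M>\max(|a_0|,b_0)$ and $m\ge b_0-c_0$. We claim that
$$v(x)=\begin{cases}\gamma_0H(x-c_0),&a_0\le x\le b_0,\\ g(x),&\text{otherwise.}\end{cases}$$
Call the right side $w$. It majorizes $g$ and is harmonic on $(a_0,b_0)$. It is $C^1$ at $a_0$ and $b_0$, has concave kinks at $\pm M$, and is superharmonic elsewhere.

A continuation from $x$ with slope $s>w'(x)$ never returns to $w$. Otherwise the difference would have a positive maximum, contradicting (M), applied with one-sided second derivatives at $a_0$ and $b_0$. A continuation with $s<w'(x)$ falls below $g$ at once if $x\notin[a_0,b_0]$, and is below $g$ at $b_0$ if $x\in(a_0,b_0)$. So $w$ satisfies (10) almost everywhere, and $w=v$.

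In the continuation interval, the worst drift points towards $c_0$. To the left of $c_0$, the worst case has no jumps. To the right, jumps occur at full intensity and land exactly at $c_0$. A larger jump would help the holder.

## 3 Models with additional crashes

We keep (A1)–(A3). In addition, the market may now cause up to $n$ crashes of size at most $m$, at stopping times of its choice. As in [Ch], crashes are observed, and stopping at the moment of a crash earns the pre-crash reward. After a crash the process restarts from its new position.

A *policy* consists of stopping times $\tau_0,\dots,\tau_n$, where $\tau_k$ is used when $k$ crashes remain. A *scenario* specifies, for each $k$, a measurable family $P_x^k\in\mathcal P_x$. For $k\ge1$ it also specifies a crash time $\eta_k$ and an $\mathcal F_{\eta_k}$-measurable size $\zeta_k\in[0,m]$. The expected payoffs are defined by $I_0(x)=E^{P_x^0}[e^{-r\tau_0}g(X_{\tau_0})]$ and
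$$I_k(x)=E^{P_x^k}\Big[e^{-r\tau_k}g(X_{\tau_k})1_{\{\tau_k\le\eta_k\}}+e^{-r\eta_k}I_{k-1}(X_{\eta_k}-\zeta_k)1_{\{\eta_k<\tau_k\}}\Big].$$

The reduction of such a problem to a Dynkin game is due to [Ch]. Theorem 2.5 allows us to solve the resulting games.

**Theorem 3.1.** Let $g\ge0$ be bounded and Lipschitz, and let $v_0$ be the bounded Lipschitz solution of (10). For $k\ge1$, let $v_k$ be the bounded Lipschitz solution of (9) with upper payoff
$$G_k=g\vee\hat g_k,\qquad\hat g_k(x)=\min_{0\le z\le m}v_{k-1}(x-z).$$
Then
$$v_n=\sup_{\text{policies}}\ \inf_{\text{scenarios}}I_n=\inf_{\text{scenarios}}\ \sup_{\text{policies}}I_n .$$

*Proof.* Condition (3) holds with $\ell=g$, so the $v_k$ are well defined. We show by induction that each side can guarantee $v_k$ up to $\varepsilon\psi$, for all starting points at once. For $k=0$ this is Lemma 2.3. Since $\psi(x-z)\le(1+m)\psi(x)$, an error $\varepsilon\psi$ after the next crash causes an error of at most $(1+m)\varepsilon\psi$ before it.

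The market uses its strategy from Lemma 2.3 for the game $(g,G_k)$, together with the smallest crash size attaining $\hat g_k$. As $\hat g_k\le G_k$, this gives the upper bound.

The decision maker takes her stopping time $\tau$ for the same game and uses $\tau_k=\tau\wedge\tau_D$. Here $\tau_D$ is the entrance time of the closed set $D=\{g\ge\hat g_k\}$. We have $G_k=g$ on $D$ and $G_k=\hat g_k$ off $D$. Therefore, for every $\eta$,
$$e^{-r\tau_k}g(X_{\tau_k})1_{\{\tau_k\le\eta\}}+e^{-r\eta}\hat g_k(X_\eta)1_{\{\eta<\tau_k\}}=Y(\tau,\eta\wedge\tau_D).$$
The lower bound now follows from Lemma 2.3 and the induction hypothesis. ∎

### 3.1 Example: straddle with one crash

We add one crash of size at most $m$ to the example of Subsection 2.9, under the same conditions on $M$ and $m$. The post-crash value $v_0$ has its minimum $\gamma_0$ at $c_0$, and $c_0<\gamma_0<b_0$. Hence
$$G_1=v_0\ \text{ on }(-\infty,c_0],\qquad G_1=\gamma_0\ \text{ on }[c_0,\gamma_0],\qquad G_1=g\ \text{ on }[\gamma_0,\infty).$$

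The function $c\mapsto l_-(c)H(\gamma_0-c)$ is decreasing on $[c_0,\gamma_0]$, and it equals $\gamma_0$ at a unique interior point $c_1$. Let $a_1$ be the maximizer in $l_-(c_1)$. We claim that
$$v_1(x)=\begin{cases}l_-(c_1)H(x-c_1),&a_1\le x\le\gamma_0,\\ g(x),&\text{otherwise.}\end{cases}$$

Call the right side $w$. It is harmonic and convex on $(a_1,\gamma_0)$, and $w'(\gamma_0-)<v_0'(\gamma_0)<1$. Thus $w\ge g$. Lemma 2.4 (ii) gives $w\le v_0$, and convexity then gives $w\le G_1$.

For $x>\gamma_0$, equation (9) holds because $g=w=G_1$. Let $x<\gamma_0$. As in Subsection 2.9, a continuation with slope below $w'(x)$ falls below $g$ while staying below $w$. A continuation with slope above $w'(x)$ stays above $w$ up to $\gamma_0$, where it exceeds $G_1$. So (9) holds almost everywhere, and $w=v_1$.

The threat of one crash thus lowers the upper exercise threshold from $b_0$ to $\gamma_0$, the smallest post-crash value of the option. Smooth fit holds at the lower threshold and fails at the upper one.
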